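\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The Plateau Beyond the Chaos:\\Infinite Invariant Measures and Arcsine Laws for Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
At a large enough learning rate, gradient descent on a deep linear chain can overshoot through the origin, and the two wells of the balanced dynamics merge. We ask how training divides its time beyond this threshold. At every even depth $L\ge4$, and for a set of learning rates of one-sided Lebesgue density one at the threshold, we prove that the balanced gradient map has an ergodic invariant density of infinite mass.

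The consequences hold for the full chain, with probability tending to one as a random initialization is scaled to zero. The iterates stay bounded and come arbitrarily close to a global minimum infinitely often. Yet they spend asymptotically all their time near the saddle at which every weight vanishes. Of the first $T$ steps, only order $T^{1/(L-2)}$ are spent elsewhere, with Mittag-Leffler fluctuations. The age of the current plateau and the signs of the weights obey generalized arcsine laws. At depth four these are the laws of Brownian motion, although the updates contain no noise.
\end{abstract}

\tableofcontents

\section{Introduction}

Aristotle observed that \textit{one swallow does not make a spring} \cite{aristotle}: a life must be judged over its whole length. The same applies to a training run that never settles. The best loss it attains may say little about the loss at a typical step.

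This paper asks what the typical step looks like for the linear chain
\begin{equation}\label{eq:model}
 \ell(x)=\tfrac12\bigl(f(x)-1\bigr)^2,\qquad f(x)=x_1\cdots x_L,\qquad G(x)=x-a\nabla\ell(x).
\end{equation}
Hofmann \cite{hofmann} studies the balanced restriction of $G$ at even depths. At depth two he follows it from the edge of stability, through period doubling and the merging of its two wells, to a Chebyshev map with an invariant probability density. He shows that the one-hump structure behind the cascade persists at every depth. He also contrasts two outcomes of a step across the origin: it kills a ReLU unit, while the smooth two-layer model carries on. We ask whether a deeper smooth chain carries on in the same way. \emph{Once the wells have merged, does gradient descent still spend a positive fraction of its time fitting the target?}

Two lines of work suggest that it should. Gradient descent generically avoids convergence to strict saddles \cite{lee}, and non-convergent training is commonly described by a stationary probability distribution of oscillating weights \cite{kong,zhang,chandramoorthy}. In a deep chain, however, the origin is a degenerate saddle. A step that lands at distance $y$ from it is followed by a plateau of about $y^{-(L-2)}$ steps. If the landing points are spread evenly, every plateau ends, but the mean length is infinite. We prove that this is what happens.

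\medskip
\emph{Part I} treats the balanced map. It has a neutral fixed point and a critical point whose orbit may return arbitrarily close to itself. A parameter exclusion controls these returns for most learning rates just past well merging. For these rates we construct an infinite invariant measure and show that long plateaus arrive as a Poisson process.

\medskip
\emph{Part II} drops the assumption of balance. Most small initializations follow a typical balanced orbit forever, with relative error tending to zero. This gives the main result, Theorem~\ref{thm:main}: the loss has lower limit $0$, its time average tends to $\ell(0)=1/2$, and the fluctuations obey three explicit limit laws.

\medskip
The answer to the question is therefore negative at every even depth above two, for most learning rates near the threshold. We know of no earlier proof of an infinite ergodic invariant density, or of these limit laws, for deterministic gradient descent on a network loss. The proofs are in the appendices.

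\part{The Balanced Map}

\section{Beyond Well Merging}\label{sec:merging}

\subsection{The Gate}

Throughout, $L\ge4$ is even, and
\[
 m=L-2,\qquad \alpha=1/m .
\]
On the diagonal $x=s\one$, the map $G$ acts by the odd polynomial
\[
 g(s)=s\bigl(1-q(s)\bigr),\qquad q(s)=as^m(s^L-1).
\]
We write $g_a$ when the learning rate varies. The map has one positive zero $z$, where $q=1$, and one positive critical point $s_c$, a nondegenerate maximum. Put $E=g(s_c)$.

For $a>1/L$ we have $s_c<1<E$ and $dE/da=s_c^{m+1}(1-s_c^L)>0$. Hence $q(E)$ increases from $0$ with positive derivative. The \emph{well-merging threshold} $a_*$ is the unique solution of $q(E)=1$, that is, of $E=z$. For $L=4$ it is about $0.995$, while the edge of stability is $1/2$.

We consider $a$ slightly above $a_*$ and set
\[
 \eps=-g(E)\asymp a-a_* .
\]
The interval $[-E,E]$ is invariant. Sign changes occur through the \emph{gate}
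\[
 H=\{s\in(0,E]:g(s)>z\}=(z_-,z_+),\qquad |H|\asymp\sqrt\eps,
\]
which two steps carry onto $[-\eps,0)$. Write
\[
 \hat H=H\cup(-H),\qquad \Sigma=\{\pm z_-,\pm s_c,\pm z_+\},\qquad
 \xi(s)=\bigl||s|-s_c\bigr|,\qquad \omega(s)=\frac{s^m}{\xi(s)} .
\]
In Part I, the positive constants $c,C$ depend only on $L$, and $\eps$ is small enough in terms of $L$. Constants $C_a$ may also depend on $a$.

One bound will be used repeatedly. At $a=2$, the point with $s^L=1/2$ has $g(s)\ge3s/2$, so $E^L>2$ and $q(E)>1$. Thus $a_*<2$. Since $s^m(1-s^L)\le s^{L/2}(1-s^L)<2/5$ on $[0,1]$, and $q(E)=1+\eps/E$,
\begin{equation}\label{eq:q}
 1+q\ge\tfrac15,\qquad |1-q^2|\le e^{-q^2}\qquad\text{on }[-E,E].
\end{equation}

\subsection{An Expanding Metric}

Let $\phi_0:(0,E)\to(0,s_c)$ and $\phi_1:(0,E)\to(s_c,z)$ be the inverse branches of $g$, extended as odd functions. For a finite binary word $w$, possibly empty, let $\phi_w$ be the corresponding composition.

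We use one result of Hofmann \cite[Section 4.4]{hofmann}: the quotient map $u\mapsto g(u^{1/L})^L$ has negative Schwarzian derivative on $(0,z^L)$ away from its critical point. It implies that, in a suitable metric, every step that preserves the sign expands.

\begin{proposition}[Expanding metric]\label{prop:metric}
There is an even function $\rho(s)\asymp1/(|s|(E-|s|))$ such that
\[
 \|Dg^t(s)\|:=|Dg^t(s)|\,\frac{\rho(g^t(s))}{\rho(s)}
\]
satisfies $\|Dg(s)\|\ge1+c\,\omega(s)$ for $0<|s|<z$, $|s|\ne s_c$. Moreover, $|\phi_w''/\phi_w'|\le C\rho$ for every word $w$.
\end{proposition}

\subsection{Admissible Learning Rates}

Expansion can be lost only by passing through the gate close to the critical point. Whether it is regained depends on the critical orbit $v_t=g^t(s_c)$, which has $v_2=-\eps$. Steps near the origin do almost nothing, so we measure time along this orbit by the clock
\[
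 \sigma_t=\log(1/\eps)+\sum_{2\le j<t}v_j^m .
\]
Call $a$ \emph{admissible} if
\begin{equation}\label{eq:adm}
 \dist(v_t,\Sigma)\ge\sigma_t^{-6}
\end{equation}
for all $t\ge2$. Let $\mathcal A$ be the set of admissible rates in a sufficiently small right neighborhood of $a_*$.

\begin{proposition}[Most rates are admissible]\label{prop:parameters}
For small $\delta>0$,
\[
 \bigl|(a_*,a_*+\delta)\setminus\mathcal A\bigr|\le\frac{C\delta}{\log(1/\delta)} .
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:merging}.

\begin{remark}
Some rates must be excluded. Since $\phi_0^j(s_c)\to0$, the intermediate value theorem gives rates tending to $a_*$ at which $\eps=\phi_0^j(s_c)$. There $g^{j+2}(s_c)=-s_c$, so $g$ has a superstable cycle. An attracting cycle persists on an interval of rates, and on that interval Proposition~\ref{prop:measure} below is false.
\end{remark}

\subsection{History and Related Work}

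The depth-two map was classified by Chen et al.~\cite{chen}, and Hofmann \cite{hofmann} identifies its well-merging threshold. Kim and Lee \cite{kimlee} study $a_*$ at general depth as a worst-case return threshold and show that $La_*=\Theta(\log L)$. Their analysis treats it as a ceiling on the learning rate. Ours begins above it.

Proposition~\ref{prop:parameters} is a theorem of Jakobson type \cite{jakobson}. Recovering expansion by following the critical orbit is the idea of Benedicks and Carleson \cite{bc}. Choosing parameter neighborhoods by a distortion sum follows Tsujii \cite{tsujii} and Gao and Shen \cite{gaoshen}. The standard statements do not cover a neutral fixed point that persists in the attractor for every parameter, so we give a full proof. The clock $\sigma_t$ is what accommodates that point.

\section{The Infinite Measure}\label{sec:measure}

\subsection{The Invariant Density}

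For an admissible rate, every passage through the gate is followed by a recovery of expansion. This makes the distribution of orbits regular enough to construct an invariant density. Its value at $z$ matters most, because points near $\pm z$ land near the origin.

\begin{proposition}[Infinite invariant measure]\label{prop:measure}
For $a\in\mathcal A$, the map $g$ on $[-E,E]$ has a conservative ergodic invariant measure $\mu=h(s)\,ds$, with $h$ even and positive almost everywhere. It satisfies
\[
 \mu([-E,E])=\infty,\qquad \int s^m\,d\mu<\infty,\qquad \mu\{\dist(\cdot,\Sigma)<\delta\}\le C_a\delta .
\]
The point $z$ is a Lebesgue point of $h$, with value $0<h(z)<\infty$.
\end{proposition}

We normalize $\mu$ by requiring
\begin{equation}\label{eq:norm}
 b:=\frac{2h(z)}{|g'(z)|}\,(am)^{-\alpha}=\frac1{2\Gamma(1-\alpha)} .
\end{equation}

\subsection{Long Plateaus}

Fix a small $y_0>0$ and let $Y=\{y_0\le|s|\le E\}$. Let $\tau$ be the first return time to $Y$ and $R=g^\tau$ the return map. An excursion keeps the sign of its first point $g(s)$, so we split
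\[
 \tau=\tau^++\tau^-,\qquad \tau^\pm=\tau\,1_{\{\pm g>0\}} .
\]
Near the origin $g(s)=s+as^{m+1}+\cdots$. A landing at distance $y$ therefore costs about $1/(amy^m)$ steps, and $N$ returns should take order $N^m$ steps.

\begin{proposition}[Stable limit of the plateaus]\label{prop:stable}
Let $a\in\mathcal A$, and draw $s$ from any probability density on $Y$. As $N\to\infty$, the two processes
\[
 u\longmapsto N^{-m}\sum_{0\le k<Nu}\tau^\pm(R^ks)
\]
converge jointly, in the Skorokhod $J_1$ topology, to independent stable subordinators $\eta^\pm$ with
\[
 \mathbb E\exp(-\lambda\eta_u^\pm)=\exp\Bigl(-\frac{u\lambda^\alpha}{2\mu(Y)}\Bigr).
\]
\end{proposition}

The proofs are in Appendix~\ref{app:measure}.

\subsection{History and Related Work}

Long stays near a neutral fixed point are the intermittency of Pomeau and Manneville \cite{pm}. For maps that expand elsewhere, the associated limit laws are well established \cite{aaronson,tz}. Critical points have been allowed when their orbits do not recur, as in the Misiurewicz maps of Zweim\"uller \cite{zflat} and the full-branch maps of Coates, Luzzatto and Muhammad \cite{clm}. We allow recurrence in order to reach a set of learning rates of positive measure.

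The construction of $h$ uses a Lasota--Yorke inequality after inducing, in the spirit of \cite{ly,alv}. The proof of Proposition~\ref{prop:stable} uses an idea of Zweim\"uller \cite{zrare}: if the system leaves a rare event with an asymptotically fixed density, then ergodicity alone yields Poisson statistics.

\part{The Full Chain}

\section{Unbalanced Initializations}\label{sec:full}

\subsection{Following a Balanced Orbit}

The diagonal has measure zero, so Part I does not yet describe a random initialization. For $i\ge2$, put $q_i(x)=a(f(x)-1)\prod_{k\ne1,i}x_k$, which equals $q(s)$ on the diagonal. One step of $G$ gives exactly
\begin{equation}\label{eq:transverse}
 x_i^+-x_1^+=(1+q_i)(x_i-x_1),\qquad x_i^++x_1^+=(1-q_i)(x_i+x_1).
\end{equation}
By \eqref{eq:q}, the imbalance $x_i^2-x_1^2$ contracts along the diagonal. The contraction almost stops during a plateau. Counted in returns to $Y$, however, it is exponential, whereas the closest approaches to the origin and to the critical points shrink only polynomially. This separation of rates lets an unbalanced orbit follow a balanced one through every plateau.

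\begin{proposition}[Shadowing]\label{prop:shadow}
Let $a\in\mathcal A$. Up to a null set, $(0,s_c)$ is an increasing union of compact sets $\Lambda$ with the following property. For $s\in\Lambda$ and all sufficiently small $d\in\R^{L-1}$, there is a number $\zeta(s,d)$ such that $x=\zeta(s,d)\one+(0,d)$ satisfies
\[
 \frac{\|G^t(x)-g^t(s)\one\|}{|g^t(s)|}\longrightarrow0 .
\]
The function $\zeta$ is continuous and $\zeta(s,0)=s$. The map $s\mapsto\zeta(s,d)$ is bi-Lipschitz on $\Lambda$, with constants tending to one as $d\to0$.
\end{proposition}

The map $G$ commutes with permutations and with changes of an even number of signs. Let $\mathcal W$ be the set of points having an iterate that, up to these symmetries, is one of the points $x$ in Proposition~\ref{prop:shadow}.

\begin{proposition}[Small initializations]\label{prop:small}
The set $\mathcal W$ has Lebesgue density one at the origin. Equivalently, $\mathbb P(rX\in\mathcal W)\to1$ as $r\to0$ for every random vector $X$ with a density on $\R^L$.
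\end{proposition}

\subsection{The Statistics of Training}

Let $S,S'$ be independent positive stable variables with $\mathbb Ee^{-\lambda S}=e^{-\lambda^\alpha}$. Up to scale, $S^{-\alpha}$ has the Mittag-Leffler distribution of order $\alpha$. The ratio $S/(S+S')$ has Lamperti's generalized arcsine distribution. The arrow $\Rightarrow$ denotes convergence in distribution as $T\to\infty$.

\begin{theorem}[Training beyond well merging]\label{thm:main}
Let $L\ge4$ be even, $\alpha=1/(L-2)$, and $a\in\mathcal A$. Draw $x(0)$ from any probability density on $\mathcal W$, and let $x(t)=G^t(x(0))$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Collapse on average.} Almost surely the orbit is bounded, and
\[
 \liminf_{t\to\infty}\ell(x(t))=0,\qquad
 \frac1T\sum_{t<T}\|x(t)\|\to0,\qquad
 \frac1T\sum_{t<T}\ell(x(t))\to\frac12 .
\]
\item \emph{Time off the plateau.} For every continuous $\varphi$ vanishing near $0$,
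\[
 T^{-\alpha}\sum_{t<T}\varphi\bigl(f(x(t))\bigr)\ \Rightarrow\ S^{-\alpha}\int\varphi(s^L)\,d\mu(s).
\]
\item \emph{Aging.} For $\theta,u\in(0,1)$,
\[
 \mathbb P\bigl(f(x(t))<\theta\text{ for all }uT\le t\le T\bigr)\ \to\ \frac{\sin\pi\alpha}{\pi}\int_0^u y^{\alpha-1}(1-y)^{-\alpha}\,dy .
\]
\item \emph{Choice of well.} For each layer $i$,
\[
 \frac1T\,\#\{t<T:x_i(t)>0\}\ \Rightarrow\ \frac{S}{S+S'} .
\]
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:full}.

\subsection{Depth Four}

For $L=4$ we have $\alpha=1/2$, and the three laws are those of the local time, the last zero, and the positive occupation time of Brownian motion. In (ii), $S^{-\alpha}$ is $\sqrt2$ times the modulus of a standard Gaussian. The limit in (iii) is $\frac2\pi\arcsin\sqrt u$. Thus, with probability tending to $1/2$, the network spends the entire second half of a long run on the plateau. In (iv), the limiting density is $1/(\pi\sqrt{y(1-y)})$. The wells are symmetric and the orbit changes wells infinitely often, but an even division of time is the least likely outcome.

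\subsection{History and Related Work}

Identities like \eqref{eq:transverse} underlie the work on finite-step balancing in \cite{kreisler,ghosh,hofmann}. At depth two, Liang and Mont\'ufar \cite{liang} prove positive topological entropy and sensitivity to initialization, and Balasubramanian \cite{bala} studies the transverse attraction of balanced invariant measures. That a chaotic set in an invariant subspace can attract a set of positive volume goes back to the theory of riddled basins \cite{riddled}. That theory uses a negative transverse Lyapunov exponent for a probability measure. Here the exponent per step is zero.

Shamir \cite{shamir} showed that a single passage through the flat region of a deep chain can be very slow. Chen et al.~\cite{collapse} showed that gradient noise can attract training to saddles. In Theorem~\ref{thm:main} the only randomness is the initialization, and the orbit always escapes again. The limit laws themselves originate with Darling and Kac \cite{dk} and Lamperti \cite{lamperti}.

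\section{Conclusion}

Past well merging, depth changes the nature of the long-run statistics. At depth two the origin repels linearly, and a close landing costs only logarithmic time. At even depths above two, for most rates near the threshold, close landings take up almost the whole run. Recurrently small loss is then compatible with an average loss equal to that of the zero network.

The result has two limits. It concerns rates near $a_*$ and does not classify the whole range up to divergence. It also gives $\mathcal W$ density one at the origin, rather than full measure in a neighborhood. We leave both extensions open.

\part{Appendix}
\appendix

\section{Derivations for Section~\ref{sec:merging}: Beyond Well Merging}\label{app:merging}

\subsection{Elementary Bounds}

On $[-E,E]$,
\[
 |g'|\asymp\xi,\qquad |g''(s)|\le C|s|^{m-1},\qquad |1-q(s)|\asymp\bigl||s|-z\bigr| .
\]
Because the maximum is quadratic, both $E-|g(s)|$ and $\bigl||g(s)|-z\bigr|$ are at least $c\dist(s,\Sigma)^2$. Also $|g(s)|\ge|s|$ for $|s|\le1$. Consequently, if an orbit has $0<|s_0|\le1$ and $\dist(s_j,\Sigma)\ge\delta$ for $j<t$, where $\delta\le1$, then
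\begin{equation}\label{eq:depth}
 E-|s_j|\ge c\delta^2,\qquad |1-q(s_j)|\ge c\delta^2,\qquad |s_j|\ge\min(|s_0|,c\delta^2)\qquad(j\le t).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:metric}}

Give an interval $(u_1,u_2)$ the metric $\bigl(\frac1{u-u_1}+\frac1{u_2-u}\bigr)du$. A diffeomorphism between intervals with negative Schwarzian derivative does not contract this metric \cite[Chapter IV]{dmvs}. Put $u=s^L$, $u_c=s_c^L$, $Z=z^L$ and $V=E^L\ge Z$. The metric of $(0,V)$ is a constant multiple of $\rho_0(s)\,ds$, where $\rho_0(s)=1/(|s|(V-s^L))$.

The quotient map sends both $(0,u_c)$ and $(u_c,Z)$ onto $(0,V)$. On these intervals $g$ therefore expands $\rho_0$ by at least
\[
 \frac{1/u+1/(u_c-u)}{1/u+1/(V-u)}
 \qquad\text{and}\qquad
 \frac{1/(u-u_c)+1/(Z-u)}{1/u+1/(V-u)},
\]
respectively. Both ratios exceed one, uniformly away from $s=0$ and $s=z$, and both are at least $c/\xi$. Near $0$, the expansion factor is at least $sg'(s)/g(s)=1+ams^m+O(s^{2m})$.

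It remains to gain a definite factor near $z$. Fix $z_0\in(1,z)$, independent of $a$, so close to $z$ that
\begin{equation}\label{eq:z0}
 |g(s)|>z_0\quad\Longrightarrow\quad |s|<1,\quad |g'(s)|<1,\quad\text{and the expansion factor is at least }4 .
\end{equation}
Let $\rho=\rho_0$ for $|s|\le z_0$ and $\rho=\rho_0/2$ otherwise. A step into $\{|s|>z_0\}$ still expands by $\max(2,c/\xi)$. A step from $\{z_0<|s|<z\}$ now expands by at least $2$. This proves the first claim.

For the second, let $w$ have length $t$ and put $s_j=g^j(\phi_w(s))$. The chain rule gives
\[
 \Bigl|\frac{\phi_w''(s)}{\phi_w'(s)}\Bigr|
 \le\sum_{j<t}\frac{|g''(s_j)|}{|g'(s_j)|\,|Dg^{t-j}(s_j)|}
 \le C\rho(s)\sum_{j<t}\omega(s_j)\prod_{i=j}^{t-1}\bigl(1+c\,\omega(s_i)\bigr)^{-1}.
\]
The last sum telescopes and is at most $1/c$. \qed

\subsection{Recovery of Expansion}

For $t\ge2$, write $\omega_t=\omega(v_t)$ and
\[
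 D_t=Dg^{t-2}(v_2),\qquad M_t=\frac{|D_t|}{|v_t|},\qquad N_t=|D_t|\rho(v_t),\qquad
 A_t=\max_{2\le j\le t}M_j+\sum_{2\le j<t}\omega_jM_j .
\]
Thus $A_2=1/\eps\asymp N_2$. Let $(\mathrm H_t)$ be the hypothesis that \eqref{eq:adm} holds at all times $2\le j<t$, and that $N_j\ge e^{\sqrt{\sigma_j}}$ for $2\le j\le t$.

Assume $(\mathrm H_t)$. By \eqref{eq:depth} and the identity $M_{j+1}/M_j=|g'(v_j)|/|1-q(v_j)|$,
\begin{equation}\label{eq:compare}
 c\sigma_j^{-12}N_j\le M_j\le CN_j\quad(j\le t),\qquad A_{j+1}\le C\sigma_j^{12}A_j\quad(j<t).
\end{equation}
Since $\omega_j\le\sigma_j^6(\sigma_{j+1}-\sigma_j)$, we also have, uniformly in $t$,
\begin{equation}\label{eq:summable}
 \sum_{2\le j<t}\frac{\omega_j}{M_j}\le C\int_{\log(1/\eps)}^\infty\sigma^{18}e^{-\sqrt\sigma}\,d\sigma\longrightarrow0\qquad(\eps\to0).
\end{equation}

\begin{lemma}[Perturbation]\label{lem:perturb}
Assume $(\mathrm H_t)$. If $y,a'\in\mathbb C$ and $r:=|y-v_2|+|a'-a|\le c/A_t$, then
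\[
 |g_{a'}^{j-2}(y)-v_j|\le Cr|D_j|\qquad(2\le j\le t).
\]
\end{lemma}

\begin{proof}
Write the left side as $e_j|D_j|$. As long as $e_jM_j\le1$, Taylor's formula gives
\[
 e_{j+1}\le e_j+C\omega_jM_je_j^2+Cr\,\omega_j/M_j .
\]
If $e_i\le3r$ for $i\le j$, summing and using \eqref{eq:summable} gives $e_{j+1}\le2r+9CA_tr^2\le3r$, provided $c$ is small. The condition $e_jM_j\le1$ is then maintained as well.
\end{proof}

\begin{lemma}[Recovery]\label{lem:recovery}
Assume $(\mathrm H_t)$, and let $0<r\le2|H|$ satisfy $A_t\ge r^{-7/4}$. There is $p=p(r)\ge2$ such that every $s\in\hat H$ with $r/2\le\xi(s)\le2r$ satisfies:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $0<|g^p(s)|<z$ and $\|Dg^p(s)\|\ge r^{-1/2}$;
\item $|Dg^p(s)|\ge\eps r^{-1/2}$ and $|D^2g^p(s)/Dg^p(s)|\le C/r$;
\item $\|Dg^j(s)\|\ge r$ and $\dist(g^j(s),\Sigma)\ge c|\log r|^{-12}$ for $0<j<p$;
\item $\sum_{j<p}(g^j(s))^m\le C|\log r|^2$.
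\end{enumerate}
If $r\ge\eps^{4/7}$, then $p=2$.
\end{lemma}

\begin{proof}
By symmetry take $s\in H$. Then $|g^2(s)-v_2|\le Cr^2$, $|Dg^2(s)|\asymp r$ and $0<|g^2(s)|\le\eps$. If $r\ge\eps^{4/7}$, all claims follow with $p=2$, since $r/\eps\ge r^{-3/4}$.

Otherwise choose $2\le n<t$ with $A_n<r^{-7/4}\le A_{n+1}$. Let $p$ maximize $M_j$ over $2\le j\le n$. By \eqref{eq:z0}, $|v_j|>z_0$ implies $M_j<M_{j-1}$, so $|v_p|\le z_0$. From $c\sigma_n^{-12}e^{\sqrt{\sigma_n}}\le M_n<r^{-7/4}$ we get $\sigma_n\le C|\log r|^2$. From $A_n\le C\sigma_n^7M_p$ and \eqref{eq:compare} we then get
\begin{equation}\label{eq:Mp}
 M_p\ge c\,r^{-7/4}|\log r|^{-38}.
\end{equation}
Apply Lemma~\ref{lem:perturb} up to time $n$ with $a'=a$. Cauchy's estimate gives $|D^2g^{j-2}|\le CA_n|D_j|$ within $c/A_n$ of $v_2$. As $r^2A_n\le r^{1/4}$,
\[
 g^j(s)=v_j\bigl(1+O(r^{1/4})\bigr),\qquad |Dg^j(s)|\asymp r|D_j|,\qquad
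 \Bigl|\frac{D^2g^j(s)}{Dg^j(s)}\Bigr|\le\frac Cr\qquad(2\le j\le n).
\]
In particular $\|Dg^j(s)\|\ge crM_j$. With \eqref{eq:Mp}, this proves (a). Claim (b) follows because $|v_p|\ge\min(\eps,c\sigma_n^{-12})$. For (c), each $M_j$ is large by \eqref{eq:compare}, and $r^{1/4}$ is much smaller than $\sigma_n^{-6}$. The case $j=1$ follows from Proposition~\ref{prop:metric} and $g(s)>z$. Claim (d) follows from the bound on $\sigma_n$.
\end{proof}

An orbit that starts in $0<|s|<z$ and avoids $\Sigma$ can now be cut into pieces. At a point outside $\hat H$, take one \emph{free step}. At a point $s\in\hat H$, take a \emph{block} of $p(\xi(s))$ steps. Each piece ends in $0<|s|<z$ and expands the metric $\rho$.

\begin{lemma}[Growth]\label{lem:growth}
If \eqref{eq:adm} holds at all times $2\le j<t$, then $(\mathrm H_t)$ holds.
\end{lemma}

\begin{proof}
The case $t=2$ is clear, and we proceed by induction. Lemma~\ref{lem:recovery} applies at each visit $v_i\in\hat H$ with $i<t$, because $\xi(v_i)\ge\sigma_i^{-6}$ and $A_i\ge c\sigma_i^{-12}e^{\sqrt{\sigma_i}}$. Cut the orbit from $v_2$ to $v_t$ into pieces.

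A free step increases $\log N$ by at least $c$ times the increase of the clock. A complete block at scale $r$ increases $\log N$ by at least $\frac12|\log r|$, and increases the clock by at most $C|\log r|\log\sigma_t$. A final incomplete block decreases $\log N$ by at most $6\log\sigma_t$, and increases the clock by at most $C\log^2\sigma_t$. Since $N_2\ge ce^{\sigma_2}$,
\[
 \log N_t\ge\frac{c\,\sigma_t}{\log\sigma_t}-C\log\sigma_t\ge\sqrt{\sigma_t}.
\]
The last inequality holds because $\sigma_t\ge\log(1/\eps)$ is large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:parameters}}

Suppose that \eqref{eq:adm} first fails at time $t$. By Lemma~\ref{lem:growth}, $(\mathrm H_t)$ holds.

\emph{The distortion sum.} By Lemma~\ref{lem:recovery}(c), the interior points of a block starting before $t$ stay at distance $c(\log\sigma_t)^{-12}>\sigma_t^{-6}$ from $\Sigma$. So $t$ is interior to no such block. Cutting the orbit from time $j$ onward shows that $N_t\ge N_j$ whenever $j\le t$ and $|v_j|<z$. For $2\le j<t$ there are three cases.
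\begin{itemize}
\item If $v_j\in\hat H$, then $N_t\ge\xi(v_j)^{-1/2}N_j$. Hence $\omega_jM_j\le Cv_j^m\sigma_t^3N_t$.
\item If the step from $v_j$ is free, then $N_t\ge(1+c\omega_j)N_j$. Hence $\omega_jM_j\le C\min(\omega_j,1)N_t\le Cv_j^mN_t$.
\item If $|v_j|>z$, then $M_j<M_{j-1}\le CN_t$ and $\omega_j\le Cv_j^m$.
\end{itemize}
In every case $M_j\le CN_t$. Since $v_t$ is close to $\pm s_c$, we have $N_t\asymp|D_t|$. Summing gives
\begin{equation}\label{eq:At}
 A_t\le C\sigma_t^4|D_t|,\qquad |D_t|\ge c/\eps .
\end{equation}

\emph{Dependence on the learning rate.} Differentiating the recursion for $v_j$ yields
\[
 \frac{\partial_av_t}{D_t}=-\frac{d\eps}{da}+\sum_{2\le j<t}\frac{v_j^{m+1}(1-v_j^L)}{D_{j+1}} .
\]
The first term is bounded away from zero, and the sum is small by \eqref{eq:summable}. So $|\partial_av_t|\asymp|D_t|$. The function $a'\mapsto v_t(a')$ is holomorphic near $a_*$. Lemma~\ref{lem:perturb}, \eqref{eq:At} and Cauchy's estimate therefore give an interval $I$ centered at $a$ with
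\[
 |I|=\frac{c}{\sigma_t^4|D_t|},\qquad |\partial_av_t(a')|\asymp|D_t|\quad\text{for }a'\in I .
\]
By \eqref{eq:At}, $|I|=o(\eps)$. On $I$ the points of $\Sigma$ move at speed $O(\eps^{-1/2})$, which is negligible compared with $|D_t|$. Lemma~\ref{lem:perturb} also shows that $\sigma_t(a')$ differs from $\sigma_t(a)$ by at most $C|I|A_t+o(1)\le1$, and that $v_t(a')$ stays within $o(1)$ of $\pm s_c$. Here $o(1)$ is uniform as $\eps\to0$.

\emph{Covering.} Let $\mathcal B_k$ be the set of rates in $[a_*+\delta/2,a_*+\delta]$ whose first failure has $k\le\sigma_t<k+1$. Take $a\in\mathcal B_k$, with $t$ and $I$ as above. We claim that every $a'\in I\cap\mathcal B_k$ first fails at the same time $t$.

Otherwise its critical orbit would visit an $o(1)$-neighborhood of $\pm s_c$ twice, at clock values differing by at most $2$. Two steps after the first visit it is within $o(1)$ of the origin. Since $\log|g(s)/s|\le as^m$, the clock must advance by more than $2$ before it returns. This proves the claim.

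It follows that $|I\cap\mathcal B_k|\le Ck^{-6}/|D_t|\le Ck^{-2}|I|$. By the Besicovitch covering theorem, a subfamily of these intervals covers $\mathcal B_k$ with bounded overlap. Hence $|\mathcal B_k|\le Ck^{-2}\delta$. The set $\mathcal B_k$ is empty unless $k\ge\log(1/\delta)-C$. Sum over $k$, and then over the scales $\delta,\delta/2,\delta/4,\dots$. \qed

\section{Derivations for Section~\ref{sec:measure}: The Infinite Measure}\label{app:measure}

Fix $a\in\mathcal A$. The critical orbit never hits $0$ and leaves every plateau, so $\sigma_t\to\infty$ and $A_t\to\infty$. Lemma~\ref{lem:recovery} thus applies at every scale $r\le2|H|$. Let $\mathcal L$ be the operator that pushes Lebesgue densities forward under $g$.

\subsection{Construction of the Density}

\emph{Almost every orbit enters the gate.} The intervals $\phi_w(H)$ are disjoint, since they describe the different itineraries of a first entry into $H$. Proposition~\ref{prop:metric} bounds the distortion of $\phi_w$ on each compact interval $J\subset(0,E)$, uniformly in $w$. Therefore
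\begin{equation}\label{eq:branches}
 \sum_w\sup_J|\phi_w'|<\infty .
\end{equation}
Apart from countably many exceptions, an orbit in $(0,z)$ that never enters $H$ visits $[z_-,z]$ infinitely often. Its initial point then lies in arbitrarily short intervals $\phi_w([z_-,z])$, each containing a definite proportion $\phi_w(H)$ of entering points. By the Lebesgue density theorem, the non-entering points form a null set.

\emph{An operator on the gate.} Take an even Lipschitz partition of unity $(\chi_i)$ on $\hat H\setminus\{\pm s_c\}$, where $\chi_i$ is a function of $\xi$ that vanishes outside $(r_i/2,2r_i)$, with $r_i=2^{-i}$ and $|\chi_i'|\le C/r_i$. Put $p_i=p(r_i)$ and
\[
 \mathcal Q\varphi=\sum_i\mathcal L^{p_i}(\chi_i\varphi),\qquad
 \mathcal S\psi=\sum_w(\psi\circ\phi_w)\,|\phi_w'|,\qquad
 \mathcal P\varphi=(\mathcal S\mathcal Q\varphi)|_{\hat H}.
\]
Thus $\mathcal P$ moves mass through one block and then on to its first entry into $\hat H$. It preserves positivity, integrals and evenness.

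The function $\mathcal P\varphi$ is a sum of terms $(\chi_i\varphi/|F'|)\circ F^{-1}$, where $F$ is a monotone branch of $\phi_w^{-1}\circ g^{p_i}$. If $\varphi\in W^{1,1}(\hat H)$, each term remains absolutely continuous on $\hat H$ when extended by zero. Indeed, at an endpoint of the support of $\chi_i$, either $\chi_i$ vanishes or the endpoint lies in $\partial\hat H$. In the second case $p_i=2$ and the endpoint maps to $0$, which is outside the closure of every $\phi_w(\hat H)$.

Since $\rho\asymp1$ on $\hat H$, Proposition~\ref{prop:metric} and Lemma~\ref{lem:recovery} give
\[
 |F'|\ge c\,\xi^{-1/2},\qquad \frac{|F''|}{|F'|^2}+\frac{|\chi_i'|}{|F'|}\le C+\frac{C}{\xi|F'|}\le C\xi^{-1/2}.
\]
For fixed $i$ the branch domains are disjoint, and the supports of the $\chi_i$ have bounded overlap. Hence
\[
 \|(\mathcal P\varphi)'\|_1\le C\int_{\hat H}\bigl(\xi^{1/2}|\varphi'|+\xi^{-1/2}|\varphi|\bigr)\le C\eps^{1/4}\bigl(\|\varphi'\|_1+\|\varphi\|_\infty\bigr).
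\]
As $\|\varphi\|_\infty\le\|\varphi'\|_1+\|\varphi\|_1/|H|$, for small $\eps$ this gives
\begin{equation}\label{eq:LY}
 \|(\mathcal P\varphi)'\|_1\le\tfrac1{10}\bigl(\|\varphi'\|_1+\|\varphi\|_1/|H|\bigr).
\end{equation}
An even function of integral zero has $\|\varphi\|_1\le|H|\,\|\varphi'\|_1$. So $\mathcal P$ is a contraction on the even probability densities in $W^{1,1}(\hat H)$. Its fixed point $h_0$ satisfies $\|h_0'\|_1\le1/(9|H|)$, and hence $h_0\ge1/(3|H|)$.

\emph{The global density.} Extend $h_0$ by zero, put $\psi=\mathcal Qh_0$, and define
\[
 h=h_1+h_2,\qquad h_1=1_{\{|s|<z\}}\,\mathcal S\psi,\qquad h_2=\sum_i\sum_{0<j<p_i}\mathcal L^j(\chi_ih_0).
\]
Then $h_1=h_0$ on $\hat H$, and the definitions give
\[
 \mathcal L(h_1-h_0)=h_1-\psi,\qquad \mathcal L(h_0+h_2)=h_2+\psi .
\]
Thus $\mathcal Lh=h$. The forward images of $H$ cover $(-E,0)$, and those of $-H$ cover $(0,E)$. Therefore $h>0$ almost everywhere.

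By Lemma~\ref{lem:recovery}(b), the $i$-th term of $\psi$ is at most $C_ar_i^{1/2}$. So $\psi$ is bounded, and continuous away from $0$. By \eqref{eq:branches}, $\mathcal S\psi$ is continuous on $0<|s|\le z$. It is positive at $z_\pm$, by the lower bound on $h_0$.

By Lemma~\ref{lem:recovery}(d), the index $i$ contributes at most $C_ar_i|\log r_i|^2$ to $\int s^mh_2$. Hence $\mu$ is finite outside every neighborhood of $0$. By Lemma~\ref{lem:recovery}(c), this index contributes within $\delta$ of $\Sigma$ only if $r_i\le\exp(-c\delta^{-1/12})$. The mass of $h_2$ within $\delta$ of $\Sigma$ is therefore $o(\delta)$.

This proves the bound near $\Sigma$, and shows that $z_\pm$ are Lebesgue points of $h$ with positive values. Near $z$, invariance reads $h=(h\circ\phi_0)|\phi_0'|+(h\circ\phi_1)|\phi_1'|$. So the same holds at $z$.

\emph{Recurrence and ergodicity.} Almost every orbit visits $Y$, and $\mu(Y)<\infty$. By Maharam's recurrence theorem \cite{aaronson}, $g$ is conservative.

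Let $U$ be an invariant set of positive measure. It meets $\hat H$ in positive measure, and $\int_U\mathcal P\varphi=\int_U\varphi$. Given $\delta>0$, choose a probability density $\varphi\in W^{1,1}(\hat H)$ with $\int_U\varphi>1-\delta$. By \eqref{eq:LY}, for large $n$ we have $\mathcal P^n\varphi\ge1/(3|H|)$ on one component of $\hat H$. The complement of $U$ has measure at most $3\delta|H|$ in that component. Letting $\delta\to0$, we see that $U$ contains $H$ or $-H$ up to a null set. The forward images of either interval cover $[-E,E]$ up to a null set, so $U$ has full measure.

In particular, $R$ preserves the probability $\mu_Y=\mu|_Y/\mu(Y)$ and is ergodic.

\subsection{The Length of a Plateau}

We use the repelling Fatou coordinate of $g(s)=s+as^{m+1}+\cdots$ \cite[Section 10]{milnor}. Its inverse is an increasing analytic diffeomorphism $\Psi:(-\infty,1]\to(0,g(y_0)]$ with $\Psi(0)=y_0$, $\Psi(\theta+1)=g(\Psi(\theta))$, and
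\begin{equation}\label{eq:fatou}
 \Psi(\theta)\sim(am|\theta|)^{-\alpha},\qquad \Psi'(\theta)\sim\alpha(am)^{-\alpha}|\theta|^{-1-\alpha}\qquad(\theta\to-\infty).
\end{equation}
If $s\in Y$ lands at $g(s)=\pm\Psi(\theta-n)$, with $\theta\in[0,1)$ and $n\ge1$, then $\tau(s)=n+1$ and $R(s)=\pm\Psi(\theta)$.

The only zeros of $g$ in $Y$ are $\pm z$. So the density of $g_*(\mu|_Y)$ has a Lebesgue point at $0$, with value $2h(z)/|g'(z)|$. With $b$ as in \eqref{eq:norm},
\begin{equation}\label{eq:tail}
 \mu\{s\in Y:\tau^\pm(s)>n\}\sim b\,n^{-\alpha}.
\end{equation}
Kac's formula and \eqref{eq:fatou} now give
\[
 \mu([-E,E])=\int_Y\tau\,d\mu=\infty,\qquad \int s^m\,d\mu\le C_a\int_Y(1+\log\tau)\,d\mu<\infty .
\]
This completes the proof of Proposition~\ref{prop:measure}. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Put $X_N=N^{-m}(\tau^+-\tau^-)$ and
\[
 \Pi(dr)=\frac{b\alpha}{\mu(Y)}\,|r|^{-1-\alpha}\,dr\qquad\text{on }\R\setminus\{0\}.
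\]
We first show that the points $(k/N,X_N\circ R^k)$ converge to a Poisson process of intensity $du\otimes\Pi$.

\emph{Leaving a long plateau.} Let $\varphi\ge0$ be bounded, Lipschitz and zero near $0$. Let $\nu_\pm$ be the law of $\pm\Psi(\theta)$ for uniform $\theta\in[0,1)$. We claim that, in total variation,
\begin{equation}\label{eq:regen}
 N\,R_*\bigl((1-e^{-\varphi(X_N)})\mu_Y\bigr)\longrightarrow\sum_\pm\nu_\pm\int_{\pm r>0}(1-e^{-\varphi})\,d\Pi .
\end{equation}
Only landings within $O(1/N)$ of the origin contribute. By the Lebesgue point property, replacing the landing density by its value at $0$ makes an error $o(1)$. In the coordinate $\theta$, the resulting density on either side is
\[
 \frac{2h(z)}{|g'(z)|\,\mu(Y)}\,N\sum_{n\ge1}\bigl(1-e^{-\varphi(\pm(n+1)/N^m)}\bigr)\Psi'(\theta-n).
\]
By \eqref{eq:fatou}, this is asymptotically a Riemann sum for the integral in \eqref{eq:regen}, uniformly in $\theta$. The claim follows.

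\emph{The Laplace functional.} Let $\varphi(u,r)$ be a compactly supported step function of $u\ge0$ whose values are test functions as above. Define
\[
 F_n=\exp\Bigl(-\sum_{k\ge0}\varphi\bigl(\tfrac{n+k}N,X_N\circ R^k\bigr)\Bigr),\qquad I_n=\int F_n\,d\mu_Y .
\]
The sums defining $F_n$ and $F_n\circ R$ differ in boundedly many terms, each nonzero with probability $O(1/N)$. Thus $\sup_n\|F_n\circ R-F_n\|_{L^1(\mu_Y)}\to0$.

For a probability $\nu\ll\mu_Y$, the mean ergodic theorem gives $K^{-1}\sum_{j<K}R^j_*\nu\to\mu_Y$ in total variation. Letting first $N$ and then $K$ tend to infinity, we obtain
\begin{equation}\label{eq:forget}
 \sup_n\Bigl|\int F_n\,d\nu-I_n\Bigr|\longrightarrow0 .
\end{equation}
Put $\lambda(u)=\int(1-e^{-\varphi(u,\cdot)})\,d\Pi$. Invariance of $\mu_Y$, \eqref{eq:regen}, and \eqref{eq:forget} for $\nu_\pm$ give, uniformly in $n$,
\[
 I_{n+1}-I_n=\int\bigl(1-e^{-\varphi(n/N,X_N)}\bigr)\,F_{n+1}\circ R\,d\mu_Y=\frac{\lambda(n/N)\,I_{n+1}+o(1)}N .
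\]
Since $I_n=1$ once $n/N$ is beyond the support of $\varphi$, it follows that $I_0\to\exp(-\int\lambda(u)\,du)$. This is the Laplace functional of the stated Poisson process. By \eqref{eq:forget}, the limit is the same for every initial density.

\emph{Summing the plateaus.} By \eqref{eq:tail} and $\alpha<1$,
\[
 N\int|X_N|\,1_{\{|X_N|\le\delta\}}\,d\mu_Y=O(\delta^{1-\alpha})
\]
uniformly in $N$. On bounded time intervals, the jumps below $\delta$ thus contribute negligibly in probability as $\delta\to0$, under $\mu_Y$ and hence under any $\nu\ll\mu_Y$. The sums of the larger jumps converge in $J_1$ by the Poisson limit. The positive and negative points of that limit are independent. Each family has Laplace exponent $b\Gamma(1-\alpha)\lambda^\alpha/\mu(Y)=\lambda^\alpha/(2\mu(Y))$. \qed

\section{Derivations for Section~\ref{sec:full}: Unbalanced Initializations}\label{app:full}

We use Hopf's ratio theorem \cite{aaronson}: for a conservative ergodic measure and integrable $\varphi_1,\varphi_2$, with $\varphi_2\ge0$ of positive integral, the ratio of their orbit sums converges almost everywhere to the ratio of their integrals.

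\subsection{Proof of Proposition~\ref{prop:shadow}}

\emph{Typical balanced orbits.} In this subsection, for $s\in(0,s_c)$, write
\[
 s_t=g^t(s),\qquad D_t=Dg^t(s),\qquad \sigma_t=2+\sum_{j<t}s_j^m .
\]
There is $\gamma>0$ such that almost every orbit visits $\hat H$ infinitely often and satisfies, for some $K$ and all $t$,
\begin{equation}\label{eq:typical}
 \dist(s_t,\Sigma)\ge K^{-1}\sigma_t^{-2},\qquad \prod_{j<t}|1-q(s_j)^2|\le Ke^{-\gamma\sigma_t}.
\end{equation}
The first bound follows from Proposition~\ref{prop:measure} and the Borel--Cantelli lemma for $R$, since each visit to $Y$ advances the clock by at least $y_0^m$. The second follows from \eqref{eq:q} and Hopf's theorem for $q^2$ and $s^m$.

Exhaust these points, up to a null set, by compact sets $\Lambda$ on which $K$ is uniform. Constants may now depend on $a$ and $\Lambda$. For $s\in\Lambda$ and $j\le t$,
\begin{equation}\label{eq:poly}
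 |s_t|,\ |g'(s_t)|,\ |D_t/D_j|\ \ge\ \sigma_t^{-C},\qquad \prod_{i<t}\bigl(1+q(s_i)\bigr)\le\sigma_t^Ce^{-\gamma\sigma_t}.
\end{equation}
The first two bounds come from \eqref{eq:typical} and \eqref{eq:depth}, which also give $c\le\rho(s_t)\le\sigma_t^C$. For the third, cut the orbit into pieces from time $j$, or from time $j+1$ if $|s_j|>z$. Only a final incomplete block can contract $\rho$, and Lemma~\ref{lem:recovery}(c) bounds its effect. The last bound follows from \eqref{eq:typical} and $\prod_{i<t}(1-q(s_i))=s_t/s_0$.

\emph{A tube around the orbit.} In the coordinates $x=\zeta\one+(0,d)$, with $|d|\le|\zeta|$, the map is
\begin{equation}\label{eq:skew}
 \zeta^+=G_1(\zeta,d)=g(\zeta)+O(\zeta^m|d|),\qquad d_i^+=\bigl(1+q_i(\zeta,d)\bigr)d_i .
\end{equation}
Here $\partial_\zeta G_1=g'(\zeta)+O(|\zeta|^{m-1}|d|)$, $\partial_dG_1=O(\zeta^m)$ and $\nabla q_i=O(|\zeta|^{m-1})$.

Let $\vartheta_j=\vartheta\sigma_j^{-B}$. Choose $B$ so large that $\sum_js_j^m\sigma_j^C\vartheta_j=O(\vartheta)$ for the exponents $C$ below, none of which depends on $B$. Then take $\vartheta$ small, and $|d|$ small in terms of $\vartheta$.

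Suppose that a sequence satisfies $|\zeta_j-s_j|\le\vartheta_j$ for $j<t$. Compute $d(j)$ from it by the second equation of \eqref{eq:skew}, starting from $d(0)=d$. The factor at step $j$ is $1+q(s_j)+O(|s_j|^{m-1}\vartheta_j)$ as long as $|d(j)|\le\vartheta_j$. By \eqref{eq:q}, \eqref{eq:poly} and induction,
\begin{equation}\label{eq:d}
 |d(j)|\le|d|\,\sigma_j^Ce^{-\gamma\sigma_j}\le\vartheta_j\qquad(j\le t).
\end{equation}
If the sequence comes from a true orbit of $G$, then also
\begin{equation}\label{eq:derivative}
 \frac{\partial\zeta_t}{\partial\zeta_0}=D_t\bigl(1+O(\vartheta)\bigr).
\end{equation}
To see this, let a dot denote $\partial/\partial\zeta_0$. Assume inductively that $|\dot\zeta_i|\le2|D_i|$ for $i\le j$ and $|\dot d(i)|\le|D_i|$ for $i<j$. Differentiating the product that defines $d(j)$ gives
\[
 |\dot d(j)|\le C|d(j)|\sum_{i<j}|s_i|^{m-1}|D_i|\le\sigma_j^C|d(j)|\,|D_j|\le|D_j| .
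\]
The first equation of \eqref{eq:skew} then yields $|\dot\zeta_{j+1}/D_{j+1}-\dot\zeta_j/D_j|\le s_j^m\sigma_j^C\vartheta_j$. Summing closes the induction and proves \eqref{eq:derivative}.

For fixed $d$, the initial values whose orbits satisfy $|\zeta_j-s_j|\le\vartheta_j$ for $j<t$ form an interval. This follows by induction, since \eqref{eq:derivative} makes each $\zeta_j$ monotone on the preceding interval.

\emph{Existence.} Let $\kappa_j=|d|^{1/2}e^{-\gamma\sigma_j/2}$, and consider sequences $\zeta_j=s_j+e_j$ with $|e_j|\le\kappa_j$. By \eqref{eq:d}, the remainders
\[
 \beta_j=G_1(\zeta_j,d(j))-s_{j+1}-g'(s_j)e_j
\]
satisfy $|\beta_j|\le|d|\,s_j^m\sigma_j^Ce^{-\gamma\sigma_j}$. Define a new sequence by
\[
 \tilde e_j=-\sum_{t\ge j}\beta_t\,\frac{D_j}{D_{t+1}} .
\]
By \eqref{eq:poly}, $|\tilde e_j|\le C|d|\int_{\sigma_j}^\infty\sigma^Ce^{-\gamma\sigma}\,d\sigma\le\kappa_j$. So $e\mapsto\tilde e$ is a continuous self-map of a compact convex set in the product topology. The Schauder--Tychonoff theorem gives a fixed point, and a fixed point is a true orbit of $G$.

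Let $\zeta(s,d)$ be its initial value. The relative error tends to zero by \eqref{eq:poly} and \eqref{eq:d}. At the start of each block $|D_t|\ge c$, and there are infinitely many blocks. So \eqref{eq:derivative} shows that $\zeta(s,d)$ is unique. It is bounded and has a closed graph, hence is continuous.

\emph{The Lipschitz estimate.} Let $s\ne s'$ lie in $\Lambda$, and let $t$ be the first time with $3|D_t|\,|s'-s|\ge\vartheta_t$. This time is finite, because $\vartheta_j\to0$ while $|D_j|\ge c$ infinitely often. Applying \eqref{eq:derivative} with $d=0$ gives, inductively,
\[
 s_j'-s_j=D_j(s'-s)\bigl(1+O(\vartheta)\bigr)\qquad(j\le t).
\]
In particular $|s'_j-s_j|\le\vartheta_j/2$ for $j<t$, and the two clocks differ by $O(1)$ up to time $t$. For small $d$, both shadowing errors are then at most $\vartheta\vartheta_j$ for $j\le t$. So both shadowing orbits stay in the tube around $(s_j)$ before time $t$. By the interval property and \eqref{eq:derivative},
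\[
 D_t\bigl(\zeta(s',d)-\zeta(s,d)\bigr)\bigl(1+O(\vartheta)\bigr)=s_t'-s_t+O(\vartheta\vartheta_t)=D_t(s'-s)\bigl(1+O(\vartheta)\bigr).
\]
Since $\vartheta$ can be taken arbitrarily small as $d\to0$, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{prop:small}}

By symmetry it suffices to prove $|r\mathcal K\setminus\mathcal W|=o(r^L)$ for each compact subset $\mathcal K$ of $\{|x_1|<x_2<\dots<x_L\}$. Constants may depend on $\mathcal K$. Choose $y_0$ small, and follow a point of $r\mathcal K$ until $x_1\ge y_0$.

By \eqref{eq:transverse}, the inequalities $x_i>|x_1|$ persist, and each step multiplies $x_i^2-x_1^2$ by $1-O(\|x\|^{2m})$. While these differences remain comparable to $r^2$, we have $x_i\asymp\|x\|\asymp(x_1^2+r^2)^{1/2}$ for $i\ge2$. Each step then increases $x_1$ by an amount comparable to $\|x\|^{m+1}$. Hence
\[
 \sum_t\|x(t)\|^{2m}\le C\int_{-Cr}^{2y_0}(y^2+r^2)^{(m-1)/2}\,dy\le C(y_0+r)^m .
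\]
This is small, so the differences do remain comparable to $r^2$. The orbit therefore exits into the box
\[
 \mathcal T_r=\{\zeta\one+(0,d):\ y_0\le\zeta\le2y_0,\ |d|\le Cr^2/y_0\}.
\]
By Proposition~\ref{prop:shadow}, applied to larger and larger $\Lambda$, and Fubini's theorem, $|\mathcal T_r\setminus\mathcal W|=o(r^{2L-2})$.

The matrix $DG-I$ is $O(\|x\|^m)$ and has trace $-a\|\nabla f\|^2$. Thus $G$ is injective near the origin, and $\det DG=1+O(\|x\|^{2m})$. The exit map consequently has Jacobian at least $1/2$. Two points with the same exit lie on one orbit, and before its ex an orbit spends at most $Cr^{-m}$ steps in $r\mathcal K$. So the exit map is at most $Cr^{-m}$-to-one. Therefore
\[
 |r\mathcal K\setminus\mathcal W|\le Cr^{-m}\,|\mathcal T_r\setminus\mathcal W|=o(r^{2L-2-m})=o(r^L). \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Reduction to the diagonal.} Partition $\mathcal W$ into countably many Borel pieces on which the iterate, the symmetry and the set $\Lambda$ in its definition are fixed. It suffices to treat one piece. The Jacobian determinant of $G$ is a nonzero polynomial, so $G$ pushes densities to densities. So does the projection $(\zeta(s,d),d)\mapsto s$, by the Lipschitz estimate.

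Up to a symmetry and a fixed shift of time, we thus have $x(t)=s_t(\one+o(1))$, where $s_t=g^t(s)$ and $s$ has a density. The first entry of this orbit into $Y$ occurs in finite time and again has a density. We apply Proposition~\ref{prop:stable} from that point, with $N=T^\alpha$, and write $\eta=\eta^++\eta^-$.

\emph{Claim (i).} The measure $\mu$ is conservative, ergodic and equivalent to Lebesgue measure. So almost every balanced orbit is dense in $[-E,E]$ and accumulates at the minimizer $s=1$. Since $\mu$ is infinite, Hopf's theorem shows that every set of finite measure is visited with frequency zero. This applies to the complement of each neighborhood of $0$.

\emph{Claim (ii).} The number of visits to $Y$ before time $T$, divided by $T^\alpha$, converges in law to the first passage time of $\eta$ over $1$. Since $\eta_u$ is distributed as $(u/\mu(Y))^{1/\alpha}S$, this time is distributed as $\mu(Y)S^{-\alpha}$. Hopf's theorem extends the result from $1_Y$ to $\varphi(s^L)$. For small $y_0$, the difference $\varphi(f(x(t)))-\varphi(s_t^L)$ tends to zero and eventually vanishes whenever $s_t\notin Y$. Its sum is therefore negligible compared with the number of visits.

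\emph{Claim (iii).} Up to bounded shifts of the endpoints, the balanced orbit avoids $Y$ during $[uT,T]$ exactly when one jump of the rescaled return-time process covers $[u,1]$. For $\eta$, the corresponding event has a boundary of probability zero. Its probability is the integral in (iii), because the position of an $\alpha$-stable subordinator just before it passes $1$ has the $\mathrm{Beta}(\alpha,1-\alpha)$ law \cite[Chapter III]{bertoin}.

Now choose $y_0<\theta^{1/L}<y_1<1$. Since $g(s)-s$ is bounded below on $[y_0,y_1]$, every visit to $Y$ is followed within bounded time by a visit to $\{|s|\ge y_1\}$. Avoiding either set thus has the same limiting probability. For large times the event in (iii) lies between these two events.

\emph{Claim (iv).} Let $0<y<1$. Up to a bounded number of steps, the balanced orbit is positive for more than $yT$ of the first $T$ steps when the sum of the $\tau^+$ passes $yT$ before the sum of the $\tau^-$ passes $(1-y)T$. In the reverse order it is not. The rescaled passage times converge to independent continuous variables, distributed as a common multiple of $(y/S)^\alpha$ and $((1-y)/S')^\alpha$. The first is the smaller exactly when $S/(S+S')>y$.

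For large $t$, the sign of $x_i(t)$ is either always that of $s_t$ or always the opposite. The limit law is symmetric about $1/2$, so the claim follows in both cases. \qed

\end{document}
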